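# RankPack: A Polynomial-Time Approximation Scheme for Multi-Knapsack with Nonnegative Low-Rank Rewards

Claude

*Autonomous unpublished manuscript*

***Abstract*—Offloading tiles to heterogeneous devices is a generalized assignment problem, which is APX-hard. Offloading models, however, have extra structure. A demand is a tile size times a device coefficient, and a reward depends on few features. This work presents RankPack, a deterministic polynomial-time approximation scheme for generalized assignment with rank-one demands and a nonnegative reward matrix of any fixed rank R. The number of devices and the magnitudes of all numbers are unrestricted. This extends the Chekuri–Khanna scheme for multiple knapsack to device-dependent rewards. The problem becomes APX-hard if demands may have rank two, if the reward rank may be logarithmic, or if rewards may be negative. At fixed accuracy, the exponent of the running time is 2^{O(R)}, which is optimal under the Exponential Time Hypothesis. When mean rewards are unknown and every tile fits on every device, the scheme also gives logarithmic regret against a 1−ε fraction of the optimum.**

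***Index Terms*—parallel offloading, generalized assignment, multiple knapsack, low rank, approximation scheme**

## I. Introduction

A mobile device can speed up image processing by cutting a frame into tiles and sharing them with its neighbors. In the TileSR system of Chen et al. [1], each neighbor runs its own super-resolution model, so both the demand and the reward of a tile depend on where it goes. TileSR estimates the rewards and then packs the tiles with a 2-approximation algorithm. Even perfect estimates therefore guarantee only half of the optimal reward.

How much of this loss is necessary? With device-independent sizes and rewards, the problem is multiple knapsack, which has a polynomial-time approximation scheme (PTAS) [2]. With arbitrary device-dependent rewards it is APX-hard [2], and the best ratio we know of is slightly above $1-1/e$ [3], [4]. Offloading lies between these cases, since its rewards vary with the device only through a few features. We express this by bounding the rank of the reward matrix. Three obstacles stand in the way of a PTAS.

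First, low rank does not give few kinds of devices. Rewards may span exponentially many orders of magnitude, so no single rounding tolerance suits them all.

Second, the devices that need individual treatment can be numerous. Naming each of them, with its main tiles, takes more than polynomial time.

Third, different size scales interact. The space left on a very large device may be just what a much smaller tile needs.

Earlier schemes avoid these obstacles by making rewards device-independent [2], [5] or by fixing the number of devices [6]. RankPack has one component for each obstacle. *Price-based types* measure errors against dual prices, which leaves constantly many device types at each scale. *Shortlists* find substitutes for the important devices and tiles from a guess of logarithmically many bits. A *band sweep* joins the size scales while remembering only constantly many devices. We obtain the following results.

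- For rank-one demands and nonnegative rewards of rank at most $R$, a $(1-\varepsilon)$-approximation can be computed in time $|I|^{(1/\varepsilon)^{O(R)}}$, where $|I|$ is the input length. No capacity is exceeded (Theorem 1).
- None of the three hypotheses can be dropped unless P = NP. The exponential dependence of the exponent on $R$ is necessary under the Exponential Time Hypothesis (ETH) (Theorem 2).
- If the low-rank mean rewards are unknown and every tile fits on every device, a polynomial-time learner has $O(\log T)$ regret against $1-\varepsilon$ times the optimum (Theorem 3).

These results concern approximability. The exponents are large, and we report no implementation.

## II. Motivating Studies for Low-Rank Rewards

### A. Rank Analysis for Tile Offloading

In [1], a tile of data size $s_k$ demands $c_{k,d}=\lambda_ds_k$ on device $d$, so the demand matrix has rank one. Its utility is
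$$u_{k,d}=\delta_1\varphi_d(V_k)\psi_d(P_k)-\delta_2(\alpha+\beta_d)s_k-\delta_3L_{k,d},$$
where $V_k$ is its difficulty, $P_k$ its upscaling factor and $L_{k,d}$ its latency. Suppose that the curves $\varphi_d$ are fitted from $a$ common basis functions, that there are $b$ upscaling factors, and that latency is affine in $s_k$ on each device. Then $(u_{k,d})$ has rank at most $ab+2$, however many tiles and devices there are.

If all tiles have equal size, packing is a transportation problem and can be solved exactly. Our subject is unequal sizes, which the model of [1] allows.

### B. Scale Separation at Rank One

Take $m$ copies of a multiple knapsack instance with values $v_k$. Multiply the sizes and capacities of copy $i$ by $M^i$. Let a tile of copy $i$ earn $v_kM^{i-j}$ on a device of copy $j$. This reward matrix has rank one.

For large $M$, a tile fits on no device of an earlier copy and earns almost nothing on a later one. The copies are thus effectively independent. An integrality gap in one copy is repeated $m$ times, and guessing constantly many assignments cannot remove it.

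## III. System Model and Problem Formulation

### A. System Settings

**Tiles and Devices:** There are $K$ tiles and $D$ devices, and all data are rational. Demands are positive and have rank one. After dividing each capacity by its device coefficient, tile $k$ has the same size $s_k>0$ everywhere, and device $d$ has capacity $C_d>0$.

**Reward:** Tile $k$ earns $r_{k,d}\ge0$ on device $d$. The matrix $r$ has real rank at most $R$, where $R\ge1$. It need not have a nonnegative factorization of that rank. For a tile set $B$, write $s(B)=\sum_{k\in B}s_k$ and $r_d(B)=\sum_{k\in B}r_{k,d}$, and likewise for other vectors.

**Latency:** A deadline on a device's total transfer and inference time is another capacity, provided that this time is proportional to its load. We do not allow further exclusions of individual tile–device pairs, such as a binding per-tile latency threshold.

### B. Problem Formulation

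A *packing* consists of disjoint tile sets $S_1,\dots,S_D$ that respect the capacities. The problem is
$$\mathbb P:\quad \max\ \sum_d r_d(S_d)\qquad\text{s.t.}\quad s(S_d)\le C_d\ \text{ for all } d.$$
Its optimum is OPT, which we assume is positive. Throughout, $1/\varepsilon\ge2$ is an integer, $N=(1+2/\varepsilon)^R$, and the constants in $O(\cdot)$ are absolute.

## IV. Low-Rank Tile Packing Algorithm

RankPack has three layers. Alg. 1 competes with packings in which no device carries much weight apart from one large tile. Alg. 2 uses it to solve instances with a bounded range of sizes. Alg. 3 removes the bound on the range.

### A. Prices and Device Types

**Prices:** Numbers $y_k,\mu_d\ge0$ are *valid prices* if
$$r_{k,d}\le w_{k,d}:=y_k+\mu_ds_k\qquad\text{whenever } s_k\le C_d. \tag{1}$$
We call $w_{k,d}$ the *weight* of the pair. The weights in any packing sum to at most the *total price* $\sum_ky_k+\sum_d\mu_dC_d$.

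Minimizing the total price is dual to the assignment LP on the pairs with $s_k\le C_d$. That LP has value at most $2\,\mathrm{OPT}$ [7], [2]. So we can compute valid prices of total $W\le2\,\mathrm{OPT}$, and we can afford any loss of $O(\varepsilon)W$.

**Types:** Given $\rho,\tau>0$, consider the devices with $C_d\ge\rho$ and $\mu_d\rho\le\tau$. Define their distance by
$$\max_{k:\,s_k\le\rho}\frac{|r_{k,d}-r_{k,d'}|}{y_k+\tau s_k/\rho}.$$
Greedily choose a maximal set of *representatives* at pairwise distance more than $\varepsilon$. Attach each of these devices $d$ to a representative $\hat d$ within distance $\varepsilon$. The resulting classes are the *$(\rho,\tau)$-types*. By (1) and Lemma 1 below, there are at most $N$ of them. If every tile of $B$ has size at most $\rho$, then
$$|r_d(B)-r_{\hat d}(B)|\le\varepsilon\bigl(y(B)+\tau s(B)/\rho\bigr). \tag{2}$$

### B. Packing Light Devices

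In this subsection and the next, all sizes and capacities lie in $[1,2^L]$ for an integer $L\ge1$.

Let $\rho_d$ be the largest power of two not exceeding $C_d$. A feasible set for $d$ contains at most one tile larger than $\rho_d$, called its *top*. The other tiles form its *body* $B$. Given $\theta>0$, the set is *light* if $B$ is empty or $\mu_dC_d+y(B)\le\theta$. A packing is light if all of its sets are light.

**Algorithm 1: Light Packing**

1. Solve, within a factor $1-\varepsilon$, the LP that maximizes $\sum r_d(S)x_{d,S}$ over light sets, with each device and each tile used to total extent at most one. Call each $(d,S)$ in the support an *option*, of mass $x_{d,S}$.
2. Empty any body with $\mu_dC_d+y(B)=0$, since it earns nothing. For each remaining nonempty body, let $\tau$ be the smallest of $\theta,\theta/2,\theta/4,\dots$ that is at least $\mu_dC_d+y(B)$. Group these options by $\rho_d$, $\tau$ and the $(\rho_d,\tau)$-type of $d$.
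3. Sort each group by increasing $s(B)$. Cut it into $1/\varepsilon$ slices of equal mass $\nu$, splitting options where needed. Each slice except the last defines a *pool*, with:
   - the largest body size $\sigma$ in the slice;
   - the vector $z=\sum x_{d,S}\mathbf 1_B$, summed over the slice;
   - the rewards $\pi_k=r_{k,\hat d}$ of the group's representative;
   - the options of the next slice as its *hosts*.
4. Form a fractional bipartite matching. Each option is an edge from its device to its top, or to a private dummy vertex if it has no top. The edge's value is the option's mass, and its objective is the reward of the top, if any. For each pool and each tile with $z_k>0$, add an edge of value $z_k$ and objective zero from $k$ to a private dummy vertex.
5. Give each pool the following linear *tests* on its host and tile edges, each of weight $\tau$:
   - the number of hosts;
   - the sum of $s_k/\sigma$ and the sum of $\pi_k/(3\tau)$ over its tiles;
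   - for $h=1,\dots,\varepsilon^{-2}$, the number of its tiles in $U_h$.

   Here the pool's tiles larger than $\varepsilon\sigma$ are sorted by decreasing size, and $U_h$ is the longest prefix of $z$-mass at most $h\varepsilon\nu$.
6. Round the matching by Lemma 2 with $\gamma=\varepsilon^4$, and place the matched tops. Pack the selected tiles of each pool into bundles of size at most $\sigma$, as in Appendix C. Give the bundles with the largest $\pi$-reward to the selected hosts, one each.

### C. Shortlisting Devices and Tiles

Let $A=\varepsilon^{-O(1)}$ be the constant of Lemma 3. Put
$$\theta=\frac{\varepsilon W}{ANL},\qquad\theta_1=\varepsilon^2\theta,\qquad\theta_2=\varepsilon^3\theta.$$
To *guess* means to try every possibility and keep the best result. In each label below, $\tau$ is called its *level*. If fewer than $1/\varepsilon$ candidates remain for a list, all of them are listed.

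**Algorithm 2: Bounded-Range Packing**

1. *Devices.* A label consists of a power of two $\rho\in[1,2^L]$, a level $\tau\in\{\theta,2\theta,4\theta,\dots\}$ and a $(\rho,\tau)$-type. Guess a multiset of labels whose levels sum to at most $2W$. For each label in turn, list the $1/\varepsilon$ unlisted devices of that type with the largest capacities. Let $Q$ be the set of listed devices.
2. *Tiles.* The *grid* consists of the powers of $1+\varepsilon$ in $[1,2^L]$ and the capacities of $Q$. A label consists of a grid point $\rho$, a level $\tau\in\{\theta_2,2\theta_2,4\theta_2,\dots\}$, a $(\rho,\tau)$-representative $\hat d$ and an integer $0\le h\le2/\varepsilon$. Guess a multiset of labels whose levels sum to at most $4W$. For each label in turn, list the $1/\varepsilon$ smallest unlisted tiles satisfying
$$s_k\le\rho,\qquad y_k\le\tau,\qquad r_{k,\hat d}\ge h\varepsilon\tau. \tag{3}$$
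Guess a subset $H$ of the listed tiles.
3. *Virtual devices.* Guess a multiset of at most $W/\theta_1$ pairs $(\rho,\hat d)$, where $\rho\in[1,2^L]$ is a power of $1+\varepsilon$ and $\hat d$ is a $(\rho,2\theta_1)$-representative. Each pair creates a virtual device with capacity $\rho$ and with the rewards and price of $\hat d$.
4. Run Alg. 1 on the tiles outside $H$, using the virtual devices and the devices outside $Q$.
5. Fuse the contents of each virtual device into one indivisible item. Pack these items and $H$ optimally on $Q$, under the true rewards, by dynamic programming over subsets.

### D. Sweeping across Size Bands

Divide the positive reals into layers $[(2K)^j,(2K)^{j+1})$. For a chosen residue of $j$ modulo $1/\varepsilon$, delete every tile and device whose size or capacity lies in such a layer. The remaining runs of layers form *bands*. Number the nonempty bands in increasing order. Values in different bands differ by a factor of at least $2K$.

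*Cut* $a$ lies just above band $a$. A device is *open* at cut $a$ if it lies above the cut and holds a tile from below it.

A *record* $(d,F,u)$ consists of a device, a set $F$ of at most $1/\varepsilon$ reserved tiles with $s(F)\le C_d$, and an integer $0\le u\le K/\varepsilon$. The integer counts unspent *units* of capacity, each of size $\varepsilon(C_d-s(F))/K$.

**Algorithm 3: RankPack**

For each residue, find the best path in the following dynamic program, which visits the bands from highest to lowest. A state is a set of at most $2N/\varepsilon$ records for distinct devices. The initial state is empty. A transition through band $a$ does the following.

1. Create records with $u=K/\varepsilon$ for at most $2N/\varepsilon$ devices of band $a$. The reserved sets of all present records must be disjoint.
2. Place the reserved tiles of band $a$ on their devices. Spend some of the units of each record.
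3. Run Alg. 2, with fresh prices, on the other tiles of band $a$. Use the devices of band $a$ that have no record, and each recorded device with capacity equal to the units just spent.
4. Collect the rewards of steps 2 and 3, and retain at most $2N/\varepsilon$ records.

## V. Performance Analysis

We first analyze the components, then state the overall guarantee, its limits and its use in learning.

**Lemma 1 (Type Bound):** *Let $U$ be a tile set with scales $\omega_k>0$. Among devices satisfying $r_{k,d}\le\omega_k$ for all $k\in U$, at most $N$ can have pairwise distance $\max_{k\in U}|r_{k,d}-r_{k,d'}|/\omega_k$ greater than $\varepsilon$.*

*Proof.* See Appendix A. □

**Lemma 2 (Matching Rounding):** *Let $x$ be a fractional matching in a bipartite multigraph, and let $f\ge0$ be an objective. Let $a_j$ be test vectors with entries in $[0,1]$ and weights $\tau_j>0$. Suppose that each edge occurs in at most $t\ge1$ tests. For $0<\gamma\le1/2$, one can find, deterministically and in time polynomial in the input and $t/\gamma$, a matching $X$ with $f\cdot X\ge(1-2\gamma)f\cdot x$ and*
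$$\sum_j\tau_j|a_j\cdot(X-x)|\le2\gamma\sum_j\tau_j\,a_j\cdot x+(t/\gamma)^{O(1)}\sum_j\tau_j.$$

*Proof.* See Appendix B. □

**Lemma 3 (Light Packing Accuracy):** *Let sizes and capacities lie in $[1,2^L]$, and let valid prices have total at most $W$. Alg. 1 runs in time $|I|^{O(1/\varepsilon)}$. Its reward is at least that of the best light packing minus $O(\varepsilon)W+ANL\theta$, where $A=\varepsilon^{-O(1)}$.*

*Proof.* See Appendix C. □

**Lemma 4 (Bounded-Range Accuracy):** *If sizes and capacities lie in $[1,2^L]$, Alg. 2 earns $(1-O(\varepsilon))\mathrm{OPT}$ in time $|I|^{O(1/\varepsilon)}\,2^{\varepsilon^{-O(1)}N^2L}$.*

*Proof.* See Appendix D. □

**Lemma 5 (Open Device Bound):** *For some residue, the remaining instance has a packing of reward $(1-O(\varepsilon))\mathrm{OPT}$ with at most $2N/\varepsilon$ devices open at each cut.*

*Proof.* See Appendix E. □

**Theorem 1 (Approximation Scheme):** *For every $R\ge1$ and $0<\varepsilon\le1/2$, generalized assignment with positive rank-one demands and a nonnegative reward matrix of rank at most $R$ has a deterministic $(1-\varepsilon)$-approximation algorithm running in time $|I|^{(1/\varepsilon)^{O(R)}}$.*

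*Proof.* See Appendix F. □

**Theorem 2 (Hardness Boundary):** *There is a constant $\varepsilon_0>0$ such that $(1-\varepsilon_0)$-approximation is NP-hard in each of these cases:*

1. *Demands and rewards are positive and both have rank at most two.*
2. *Demands have rank one, and rewards are nonnegative of rank $O(\log K)$.*
3. *Demands have rank one, and rewards have rank at most ten but may be negative.*

*Under ETH, the problem of Theorem 1 has no $(1-\varepsilon_0)$-approximation in time $|I|^{2^{o(R)}}$.*

*Proof.* See Appendix G. □

**Theorem 3 (Regret Bound):** *In $\mathbb P$, suppose that every tile fits alone on every device. In each of $T$ slots, a learner chooses a packing and observes the reward of each assigned pair. Rewards lie in $[0,1]$ and are i.i.d. over slots. Their unknown mean matrix has rank at most $R$ and largest entry $r^*>0$. Given $T$ and fixed $R,\varepsilon$, a polynomial-time learner has expected total reward at least*
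$$(1-\varepsilon)\,T\cdot\mathrm{OPT}-O\!\left(\frac{R^2K^3(K+D)\ln(2KDT)}{\varepsilon^2r^*}\right).$$

*Proof.* See Appendix H. □

**Discussion:** For every fixed bound $R\ge2$ on the rank of nonnegative rewards, Theorems 1 and 2 locate the boundary exactly. Demand rank one admits a PTAS, and demand rank two does not unless P = NP.

Theorem 1 also covers the proportional-fair reward $\ln(1+\eta u_{k,d})$ of [1], provided that $u$ has fixed rank and $0\le\eta u_{k,d}\le u_0$ for a fixed $u_0$. Approximating $\ln(1+x)/x$ uniformly gives a rational polynomial within a factor $1\pm\varepsilon$ of $\ln(1+x)$ on $[0,u_0]$. Applying a fixed polynomial entrywise keeps the rank bounded.

## VI. Related Work

**Generalized Assignment:** The rounding of Shmoys and Tardos [7] gives ratio $1/2$. The packing step of TileSR follows the local-ratio method of Cohen, Katzir and Raz [8]. Fleischer et al. [3] reach $1-1/e$, and Feige and Vondrák [4] improve this by a small constant. Viswanathan [9] rules out ratios above $129/145$ under the Unique Games Conjecture.

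**Approximation Schemes:** The closest result is the multiple knapsack PTAS of Chekuri and Khanna [2], later accelerated by Jansen [5]. It is the case of Theorem 1 in which all reward columns are equal. We take from [2] the idea of describing important choices with logarithmically many bits. We know of no earlier PTAS for arbitrary nonnegative rewards of fixed rank.

**Low-Rank Structure:** Bhaskara et al. [10] and Chen et al. [11] study makespan minimization with low-rank processing times. Their results concern a different objective and do not yield ours. Nets of low-rank matrices are a standard algorithmic tool [12].

**Borrowed Techniques:** We use linear grouping [13] in its fractional form [14], the cutting of alternating paths for budgeted matchings [15], Beck–Fiala rounding [16] and shifting [17]. The hardness gadgets are in the style of [18]. Approximating an identity matrix by a code is known [19]. The fitting step in Theorem 3 uses barycentric spanners [20].

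## VII. Conclusion

Generalized assignment has a PTAS when demands have rank one and rewards are nonnegative of fixed rank, and each of these hypotheses is needed. For offloading models with this structure, the factor-two packing loss is therefore avoidable in polynomial time. It remains open whether time $f(R,\varepsilon)\,|I|^{O(1)}$ is possible, and whether the scheme extends to a separate maximum tile size on each device.

## Appendix

### A. Proof of Lemma 1

The vectors $(r_{k,d}/\omega_k)_{k\in U}$ lie in the $\ell_\infty$ unit ball of a subspace of dimension at most $R$. Within that subspace, balls of radius $\varepsilon/2$ around the separated vectors are disjoint. They lie in the ball of radius $1+\varepsilon/2$. Comparing volumes gives the bound $(1+2/\varepsilon)^R$. □

### B. Proof of Lemma 2

We use the Beck–Fiala argument [16] in the following form. Suppose that every column of a matrix has $\ell_1$ norm at most $t'$. Then any vector can be rounded coordinatewise to adjacent integers so that each row changes by at most $t'$ and a given linear objective does not decrease.

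To see this, preserve the rows whose $\ell_1$ norm on the still fractional coordinates exceeds $t'$. There are fewer such rows than fractional coordinates. Move in their null space, without decreasing the objective, until another coordinate becomes integral, and repeat. A row changes by at most $t'$ after it is released.

Write $g=\sum_j\tau_ja_j$, $\bar\tau=\sum_j\tau_j$ and $\|v\|=\sum_j\tau_j|a_j\cdot v|$. Let $q=2^b$ be the least power of two that is at least $(t+2)/\gamma$. Round $(1-\gamma)qx$, using the vertex constraints and the tests as rows. The result is a multigraph of maximum degree at most $(1-\gamma)q+t+2\le q$. Let $x^0$ be its multiplicity vector divided by $q$. Then
$$f\cdot x^0\ge(1-\gamma)f\cdot x,\qquad\|x^0-x\|\le\gamma\,g\cdot x+\bar\tau,\qquad g\cdot x^0\le g\cdot x+\bar\tau.$$

We now halve the degree bound $b$ times. Put $\ell=\lceil2b/\gamma\rceil$. At each vertex, pair the incident edge copies, leaving at most one unpaired. The pairs link the copies into paths and even cycles.

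Divide every component with at least $\ell$ copies into consecutive segments of between $\ell$ and $2\ell$ copies. From each segment, delete one copy that carries at most a $2/\ell$ share of both its $f$-value and its $g$-value. Such a copy exists because fewer than $\ell/2$ copies violate each condition. The remaining pieces have at most $4\ell$ copies.

Each piece has two alternating halves, and keeping one half of every piece halves the degree bound. Choose the halves by rounding one variable of value $1/2$ per piece. The columns of the test matrix now have norm at most $4\ell t$. If $x^i$ is the multiplicity vector after $i$ halvings, divided by $2^{b-i}$, then
$$f\cdot x^{i+1}\ge(1-2/\ell)f\cdot x^i,\qquad g\cdot x^{i+1}\le g\cdot x^i+4\ell t\bar\tau,$$
$$\|x^{i+1}-x^i\|\le(2/\ell)\,g\cdot x^i+4\ell t\bar\tau.$$
The vector $X=x^b$ is a matching. Combining the $b$ steps and using $2b/\ell\le\gamma$ proves both bounds. □

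### C. Proof of Lemma 3

**Solving the LP.** Light sets are closed under taking subsets. After trying each possible top, optimizing over them is a knapsack problem with two constraints. This has a PTAS with exponent $O(1/\varepsilon)$ [21]. By [3], a $\beta$-approximation for the single-device problem solves the LP within $\beta-\delta$ for any fixed $\delta>0$. Hence step 1 loses at most $\varepsilon W$ against the best light packing.

**Forming pools.** Every grouped option has $\tau\le2(\mu_dC_d+y(B))$, so $\sum x_{d,S}\tau\le2W$. Each level has at most $(L+1)N/\varepsilon$ pools. Therefore
$$\sum_{\text{pools}}\nu\tau\le2W,\qquad\sum_{\text{pools}}\tau\le2(L+1)N\theta/\varepsilon. \tag{4}$$
A body earns at most $\tau$, so ignoring the bodies of the last slices loses at most $2\varepsilon W$. Since $s(B)\le2\rho_d$, (2) shows that replacing $r_d(B)$ by $\pi(B)$ changes it by at most $3\varepsilon\tau$. This loses $O(\varepsilon)W$ in total.

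By (1), $\pi(B)\le3\tau$ for every body of a pool. Thus all test coefficients lie in $[0,1]$, and $\pi\cdot z\le3\tau\nu$.

**Rounding.** Each edge occurs in the tests of at most one pool. A pool has $\varepsilon^{-2}+3$ tests, whose values sum to at most $4\nu/\varepsilon^3$. Let $e$ be the sum of their absolute errors after rounding. By Lemma 2 and (4), the tops lose $O(\varepsilon)W$, and
$$\sum_{\text{pools}}\tau e\le O(\varepsilon)W+\varepsilon^{-O(1)}NL\theta. \tag{5}$$

**Bundling.** Let $P$ be the selected tiles of a pool. Call a tile *large* if it exceeds $\varepsilon\sigma$. Large tiles have $z$-mass at most $\nu/\varepsilon$. Each prefix $U$ of them therefore lies in some $U_h$ with $z(U_h)\le z(U)+\varepsilon\nu$. Hence
$$|P\cap U|\le z(U)+\varepsilon\nu+e.$$
Put the first $\lceil\varepsilon\nu+e\rceil$ large tiles of $P$, or all of them if there are fewer, in separate bundles. The remaining large tiles $P'$ satisfy $|P'\cap U|\le z(U)$ for every prefix. So the $i$-th tile of $P'$ can replace the $i$-th unit of $z$-mass, which lies on tiles at least as large. Making these replacements in the bodies gives a fractional bin packing of $P'$ with at most $\nu$ bins of size $\sigma$.

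Karmarkar and Karp [22] pack any instance of fractional value at most $\nu$ into $\nu+O(\log^2(\nu+2))$ bins in polynomial time. Apply their algorithm to $P'$, and add the small tiles by first fit. If this opens a new bundle, the volume test bounds the total number of bundles by $(\nu+e)/(1-\varepsilon)+1$. In either case there are at most $\nu-e+\xi$ bundles, where
$$\xi=2\varepsilon\nu+3e+\varepsilon^{-O(1)}.$$

**Hosting.** At least $\nu-e$ hosts are selected. Each has room $\sigma$ beside its top, because its own body had size at least $\sigma$. Also $\pi(P)\ge\pi\cdot z-3\tau e$.

If $\xi<\nu$, the hosted bundles retain at least a $1-\xi/\nu$ fraction of $\pi(P)$. Their $\pi$-reward is then at least
$$\pi\cdot z-3\tau(\xi+e).$$
If $\xi\ge\nu$, this bound is nonpositive and holds trivially.

By (2), returning to the true rewards costs at most $\varepsilon(y(B')+2\tau)$ for a hosted bundle $B'$. A pool has at most $\nu+e$ such bundles. Summing all losses with (4) and (5) proves the claim. The matching ensures that no tile or device is used twice. □

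### D. Proof of Lemma 4

We modify an optimal packing in three steps, identifying a successful guess in each.

**Step 1: Devices.** Consider each device $d$ whose set is not light, and let $B$ be its body. Let $\tau$ be the least level that is at least $\mu_dC_d+y(B)$. Label $d$ by $\rho_d$, $\tau$ and its $(\rho_d,\tau)$-type. The levels sum to at most $2W$. There are at most $W/\theta$ labels, so $|Q|\le W/(\varepsilon\theta)$.

If such a device $d$ is never listed, its own list contains $1/\varepsilon$ devices of its type, all with capacity at least $C_d$. Empty the one that earned least, and move $B$ there.

The lists are disjoint, so the emptied devices earned at most $\varepsilon W$ together. By (2), each move loses at most $2\varepsilon(y(B)+2\tau)\le6\varepsilon\tau$. Every device outside $Q$ now holds a light set.

**Step 2: Tiles.** Consider each tile $k$ on a device $d\in Q$ with $w_{k,d}>\theta_2$. Let $\rho$ be the least grid point that is at least $s_k$, so that $\rho\le\min\{C_d,2s_k\}$. Let $\tau$ be the least level that is at least $y_k+\mu_d\rho$. Then $\tau\le4w_{k,d}$, so these levels sum to at most $4W$.

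Complete the label with the representative $\hat d$ of $d$ and with $h=\lfloor r_{k,\hat d}/(\varepsilon\tau)\rfloor$. By (1), $h\le2/\varepsilon$. Tile $k$ satisfies (3). By (2), every tile $k'$ satisfying (3) has
$$r_{k',d}\ge r_{k',\hat d}-2\varepsilon\tau\ge r_{k,\hat d}-3\varepsilon\tau\ge r_{k,d}-5\varepsilon\tau.$$

If $k$ is never listed, its own list contains $1/\varepsilon$ such tiles, none larger than $k$. Choose the one that earns least in the current packing, where unpacked tiles earn zero. Remove all chosen tiles from their places, and then substitute each for its $k$.

The lists are disjoint, so this loses $O(\varepsilon)W$. Feasibility and lightness outside $Q$ are preserved. Let $H$ be the set of listed tiles now on $Q$. Every other tile on $Q$ has weight at most $\theta_2$.

**Step 3: Virtual devices.** On each $d\in Q$, split the tiles outside $H$ into bundles of weight between $\theta_1$ and $2\theta_1$. Discard a remainder of weight less than $\theta_1$. This loses at most $|Q|\theta_1\le\varepsilon W$ and creates at most $W/\theta_1$ bundles.

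For a bundle $B$, let $\rho$ be the largest power of $1+\varepsilon$ not exceeding $s(B)$. Remove tiles in increasing order of reward per unit size until the size is at most $\rho$. This loses at most $\varepsilon r_d(B)+\theta_2$, which sums to $O(\varepsilon)W$.

We have $\rho\le C_d$ and $\mu_d\rho\le2\theta_1$, so $d$ has a $(\rho,2\theta_1)$-representative $\hat d$. Guess the virtual device $(\rho,\hat d)$ and move the trimmed bundle to it. The bundle is light there, since $\mu_{\hat d}\rho+y(B)\le4\theta_1\le\theta$. By (2), these moves lose $O(\varepsilon)W$.

**Reassembly.** The instance passed to Alg. 1 has rank at most $R$ and valid prices of total at most $3W$. We have built a light packing of it which, together with $H$, earns $\mathrm{OPT}-O(\varepsilon)W$. By Lemma 3 and the choice of $\theta$, Alg. 1 loses only $O(\varepsilon)W$ more.

Each fused item has size at most its $\rho$. It therefore fits in the place of the bundle that created its virtual device. By (2), putting it there changes its reward by at most $\varepsilon$ times the sum of its tile prices and $2\theta_1$. These changes sum to $O(\varepsilon)W$. Step 5 of Alg. 2 does at least as well as this placement, and $W\le2\,\mathrm{OPT}$.

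**Running time.** Suppose that each cost $1,2,4,\dots$ is carried by at most $J$ labels. Evaluating the generating function at $1/2$ bounds the number of multisets of total cost at most $M$ by
$$2^M\prod_{j\ge0}\bigl(1-2^{-2^j}\bigr)^{-J}\le2^M3^J.$$
Take the cost of a label to be its level divided by the smallest level, and give each virtual device cost one. In all three steps, $M$ and $J$ are at most $\varepsilon^{-O(1)}N^2L$. The same bound holds for the numbers of listed tiles and fused items. It therefore also covers the guess of $H$ and the subset dynamic program. □

### E. Proof of Lemma 5

Each pair of an optimal packing is deleted for at most two residues. Some residue thus loses at most $2\varepsilon\,\mathrm{OPT}$. Fix it, together with valid prices of total $W\le2\,\mathrm{OPT}$.

A device can hold all tiles of lower bands at once. For each such tile, (1) gives
$$r_{k,d}\le\omega_k:=y_k+W/K,\qquad\text{where }\sum_k\omega_k\le2W.$$
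For devices above cut $a$, let $\mathrm{dist}_a$ be the distance of Lemma 1 over the tiles below that cut. The distance between two devices is nondecreasing in $a$.

**Downward pass.** We turn some devices into *sinks*, which hold only tiles of lower bands and so never overflow. Visit the cuts from highest to lowest.

Suppose that more than $N/\varepsilon$ non-sinks are open at cut $a$. By Lemma 1, some $1/\varepsilon$ of them have pairwise distance at most $2\varepsilon$. Among these, choose the device that earns least from tiles of its own band. Discard those tiles and make it a sink. Move to it every tile below cut $a$ held by these $1/\varepsilon$ devices. Repeat until at most $N/\varepsilon$ non-sinks are open at the cut.

The other participants are no longer open at this cut or any lower one. Each device therefore participates at most once, and each tile moves at most once. The loss is at most $\varepsilon\,\mathrm{OPT}+4\varepsilon W$. No operation opens a non-sink, so at most $N/\varepsilon$ non-sinks are now open at every cut.

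**Upward pass.** Start with $Y_0=\emptyset$. To obtain $Y_a$, keep the members of $Y_{a-1}$ that lie above cut $a$. By monotonicity, their pairwise distances still exceed $\varepsilon$. Extend them to a maximal such set among the sinks above cut $a$. Lemma 1 gives $|Y_a|\le N$.

Move each tile of band $a$ that is on a sink to a member of $Y_a$ within distance $\varepsilon$. Over all bands, this loses at most $2\varepsilon W$.

A sink that is now open at cut $a$ belongs to some $Y_{a'}$ with $a'\le a$. It lies above cut $a$, so it also belongs to $Y_a$. At most $N/\varepsilon+N\le2N/\varepsilon$ devices are therefore open there. □

### F. Proof of Theorem 1

Every path of Alg. 3 gives a packing. Each tile is handled only in its own band. A device with a record receives at most $s(F)$ plus $K/\varepsilon$ units, which is at most $C_d$.

Take the packing of Lemma 5. For each device $d$ that is open at some cut, let $F$ be its $1/\varepsilon$ most rewarding tiles, or all of its tiles if it has fewer. Remove its other tiles in increasing order of reward per unit size until they occupy at most $(1-\varepsilon)(C_d-s(F))$. The last removed tile earns at most $\varepsilon r_d(S_d)$, and so do all earlier ones together.

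Round the remaining size in each band up to whole units. At most $K$ bands are involved, so the device needs at most $(1-\varepsilon)K/\varepsilon+K=K/\varepsilon$ units. Keep its record at the cuts where it was open. This defines a path, and by Lemma 4 the path earns $(1-O(\varepsilon))\mathrm{OPT}$.

In each call to Alg. 2, delete devices smaller than every tile, truncate capacities at the total tile size, and scale the smallest tile to one. Then $L=O(\varepsilon^{-1}\log 2K)$, so the call takes time $|I|^{\varepsilon^{-O(1)}N^2}$. There are $|I|^{O(N/\varepsilon^2)}$ states and transitions. Since $N=(1+2/\varepsilon)^R$, dividing $\varepsilon$ by an absolute constant completes the proof. □

### G. Proof of Theorem 2

MAX-2SAT with at most three occurrences per variable is NP-hard to approximate within some constant factor [23]. Take a formula with $n$ variables, $m$ clauses and optimum $v$. We have $v\ge m/2$ and $n\le2m$, so $3n+v\le13v$. We may assume that $v$ exceeds any fixed constant. It suffices to build instances of optimum $3n+v$, up to an error that is an arbitrarily small fraction of $v$.

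**Case 1.** Flip variables so that each has at most one negative occurrence. Give each variable three tiles, three *positive* devices and one *negative* device. Give each clause one tile. Associate each occurrence with a distinct device of its variable and sign.

Number variables and clauses from one. Let $i(d)$ and $j(d)$ be the variable and clause of device $d$, with $j(d)=0$ if it has no clause. All capacities are one. Put $M=4K$. Let $\kappa_d=1$ for positive devices and $\kappa_d=1/3$ for negative ones.

| Tile | Demand on $d$ | Reward on $d$ |
|---|---|---|
| of variable $i$ | $\kappa_dM^{i-i(d)}$ | $M^{i-i(d)}$ |
| of clause $j$ | $M^{j-j(d)}$ | $M^{j-j(d)}$ |

Both matrices are positive, have rank at most two and have polynomial encoding length. A tile whose index exceeds the device's does not fit. Tiles with smaller indices earn at most $1/4$ in total, so we discard them. Every remaining pair earns one.

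Given a packing, set a variable false exactly when its negative device holds a clause tile. For a false variable, that clause is satisfied, and the positive devices hold at most three tiles. For a true variable, its devices hold at most three variable tiles, and all their clause tiles are satisfied. The packing thus earns at most $3n$ plus the number of satisfied clauses.

Conversely, take an optimal truth assignment. Put the tiles of a true variable on its negative device, and those of a false variable on its positive devices. Every satisfied clause then has a free device, which gives $3n+v$.

**A common instance for Cases 2 and 3.** Give each literal a device of capacity three. Each variable has one tile of size three, and each clause has one tile of size one. Define $r^\circ$ to be three for a variable tile on its two literals, one for a clause tile on its literals, and zero otherwise.

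The optimum is $3n+v$. For the lower bound, place variable tiles on false literals. For the upper bound, discard pairs of reward zero and declare false the literal holding each variable tile, choosing arbitrarily if the tile is unpacked. Each false literal earns at most three, and every clause tile on a true literal is satisfied.

**Case 2.** Fix a small $\delta$ with $1/\delta$ an integer. Consider words of length $\ell=\lceil\log_2K\rceil$ over an alphabet of size $q=4^{1/\delta}$. The fraction of words agreeing with a given word in more than $\delta\ell$ places is at most $2^\ell q^{-\delta\ell}=2^{-\ell}$. A greedy search therefore finds, in polynomial time, $K$ words that pairwise agree in at most $\delta\ell$ places.

Let $G_{k,k'}$ be the fraction of places where words $k$ and $k'$ agree. Then $G$ is nonnegative, has unit diagonal and has rank at most $q\ell$. Put $r=Gr^\circ$. Each column of $r^\circ$ sums to at most six, so $0\le r-r^\circ\le6\delta$ entrywise. The value of any packing changes by at most $6\delta K\le36\delta v$.

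This proves Case 2. Since $R=O(\log K)$ here, an algorithm with running time $|I|^{2^{o(R)}}$ would solve 3SAT in subexponential time, contradicting ETH.

**Case 3.** Let $i(d)$ be the variable of literal $d$, and let $J(d)$ be the set of its at most three clauses. Give variable tile $i$ and clause tile $j$ the respective rewards
$$3-4(i-i(d))^2\qquad\text{and}\qquad1-2\prod_{j'\in J(d)}(j-j')^2.$$
These equal $r^\circ$ where $r^\circ$ is positive, and are negative elsewhere. They are polynomials of degree at most two in $i$ and six in $j$, so the rank is at most $3+7=10$. □

### H. Proof of Theorem 3

A sweep of $\max\{K,D\}$ slots, with at most one tile per device in each slot, observes every pair once. Let $\hat r$ be the matrix of sample means after $j$ sweeps, and put
$$\Delta_j=\sqrt{\frac{\ln(2KDT^2)}{2j}},\qquad c=\frac{\varepsilon}{16(R+2)K}.$$
By Hoeffding's inequality, with probability at least $1-1/T$, all entries of $\hat r$ are within $\Delta_j$ of $r$ for every $j\le T$. Assume this event. Its failure costs at most OPT in expectation.

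Stop exploring when $\Delta_j\le c\max_{k,d}\hat r_{k,d}$. At that time $\Delta:=\Delta_j\le2cr^*\le2c\,\mathrm{OPT}$. The rule has stopped once $\Delta_j\le cr^*/2$, so it uses $O(\ln(2KDT)/(cr^*)^2)$ sweeps. Each slot costs at most $\mathrm{OPT}\le Kr^*$. This gives the stated additive term, even if the horizon ends first.

The estimate $\hat r$ need not have low rank, so we fit it. Choose a basis of maximum volume among the columns of $r$. By Cramer's rule, it expresses every column with coefficients in $[-1,1]$. The same combinations of the estimated columns approximate $\hat r$ within $(R+1)\Delta$ entrywise.

The learner tries all sets of at most $R$ estimated columns and finds the best entrywise fit by linear programming. This fit is within $(R+2)\Delta$ of $r$. Adding the least nonnegative constant that removes its negative entries gives a nonnegative matrix of rank at most $R+1$, within $2(R+2)\Delta$ of $r$.

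Under this matrix, the value of every packing changes by at most $2(R+2)K\Delta\le\varepsilon\,\mathrm{OPT}/4$. Theorem 1 with accuracy $\varepsilon/2$ therefore returns a packing of true mean reward at least $(1-\varepsilon)\mathrm{OPT}$. The learner uses it in all remaining slots. □
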